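# Large Stepsize SGD for Logistic Loss: The Last Iterate Pays an Exponential Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online *stochastic gradient descent* (SGD) with constant stepsize $\eta$ and batch size $b$ for logistic regression on a distribution that is separable with a margin. For $b=1$, the error *averaged* over $T$ iterates is known to be $\tilde O(1/T)$ however large $\eta$ is. We show that the worst-case error of the *last* iterate is larger by a factor exponential in $\eta/b$. We prove upper and lower bounds whose exponents agree up to a logarithmic factor. For $b=1$ and an inverse polylogarithmic margin, the last iterate has error $T^{-1+o(1)}$ if $1\le\eta=o(\ln T/\ln\ln T)$. Its error can be $1/\mathrm{polylog}(T)$ at $\eta=\Theta(\ln T)$, and $99\%$ at a polylogarithmic stepsize. The lower bounds use distributions on which SGD counts its own steps and schedules a loss spike for time $T$.

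## 1 Introduction

Most models are trained by running SGD and keeping the final parameter. With a constant stepsize $\eta$ and batch size $b$, SGD for logistic regression is

$$w_{t+1}:=w_t-\frac{\eta}{b}\sum_{i=1}^b\ell'(y_{t,i}x_{t,i}^\top w_t)\,y_{t,i}x_{t,i},\qquad \ell(z):=\ln(1+e^{-z}),\qquad w_0:=0. \tag{SGD}$$

The samples are independent copies of $(x,y)$. We measure performance by

$$L(w):=\mathbb E\,\ell(yx^\top w),\qquad \mathrm{err}(w):=\Pr(yx^\top w\le0)\le L(w)/\ln2 .$$

Wu, Bartlett, Telgarsky and Yu (2024) showed that large stepsizes accelerate full-batch gradient descent (GD) on separable data. The loss oscillates for $O(\eta)$ steps and then decreases monotonically. For SGD with $b=1$ and margin $\gamma$, they proved that with probability at least $1-\delta$,

$$\frac1T\sum_{t<T}\mathrm{err}(w_t)\le\frac{4\big(\sqrt2+2\ln(\gamma^2\eta T)+\eta\big)}{\gamma^2\eta T}+\frac{36\ln(1/\delta)}{T}. \tag{1}$$

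For every $\eta\gtrsim\ln T$, this is the optimal order $1/(\gamma^2T)$. Their bound on the averaged logistic loss is smallest at $\eta=\Theta(\ln T)$. They asked whether SGD benefits from a large stepsize.

Bound (1) suggests that a large stepsize is at least harmless. For the iterate that SGD returns, we show that this is false, and we determine the cost. Let $\kappa:=\max\{1,\eta/b\}$.

1. **An upper bound.** For every $\eta\ge1$, with high probability and for all $t$ at once, $L(w_t)\le(O(\eta\ln(2t)/\gamma))^{O(\kappa)}/t$ (Theorem 1).
2. **An exponential lower bound.** On a distribution with margin $\kappa^{-2}$, the last iterate has error at least $e^{\Omega(\kappa)}/(bT)$ (Theorem 2).
3. **Failure at logarithmic stepsizes.** For $b=1$ and $\eta=\Theta(\ln T)$, the last iterate can have error $1/\mathrm{polylog}(T)$ while the averaged error is $\mathrm{polylog}(T)/T$. At a polylogarithmic stepsize, its error can be $0.99$ (Theorem 3).

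Thus the time needed to outlast the instability, which is at most linear in $\eta$ for GD, is exponential in $\eta$ for single-sample SGD (Corollary 4).

**Implications and limitations.** The exponent depends on the stepsize and the batch size through their ratio. This gives a worst-case justification for scaling the two proportionally (Goyal et al., 2017). Our hard distributions depend on $T$ and $\eta$, have margin inverse polynomial in $\eta$, and involve large constants. They show what separability can guarantee, and are not meant to model typical data.

### 1.1 Related Works

**Large stepsize GD.** Cohen et al. (2021) observed that GD typically runs at the edge of stability. Wu et al. (2023, 2024) proved convergence and then acceleration for separable logistic regression. With the dimension or the sample size fixed, the unstable phase is now known to be at most polylogarithmic in $\eta$ (Crawshaw and Liu, 2026; Gong and Li, 2026; Wen et al., 2026).

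**Large stepsize SGD.** After Wu et al. (2024), the closest work is by Emmanouilidis et al. (2026a); see also Emmanouilidis et al. (2026b). For a dataset of size $n$, they bound the best iterate and show that SGD keeps returning to a stable set whose definition depends on $n$. Their last-iterate bound applies while SGD stays in that set. Theorem 1 needs no such condition and does not depend on $n$. Kale et al. (2026) obtain fast rates with varying stepsizes.

**The last iterate.** For Lipschitz convex problems with the standard decaying stepsizes, the last iterate loses a logarithmic factor relative to the average (Shamir and Zhang, 2013; Harvey et al., 2019). For $\beta$-smooth losses under interpolation, Attia et al. (2025) bounded the last iterate for all $\eta<2/\beta$. Schliserman and Koren (2026) obtained the rate $\tilde O(1/T)$ throughout that range. For the logistic loss, $2/\beta=8$. We know of no earlier exponential separation between the last and the averaged iterate for this problem.

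**Techniques.** Our upper bound adapts the split comparator of Wu et al. (2024). It also uses an earlier iterate as a comparator, as Shamir and Zhang (2013) do. The idea that SGD can be made to carry out a computation appears in Abbe and Sandon (2020), who design a neural network for the purpose. Here the model is linear, the loss is convex, and only the distribution is designed.

## 2 An Upper Bound for Large Stepsize SGD

We work under the distributional assumption of Wu et al. (2024).

**Assumption 1 (Margin $\gamma$).** Almost surely, $y\in\{\pm1\}$, $\|x\|\le1$, and $yx^\top w_*\ge\gamma>0$ for a fixed unit vector $w_*$.

**Theorem 1 (A bound for all iterates).** *There is an absolute constant $C$ with the following property. Under Assumption 1, let $\eta\ge1$, $b\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$L(w_t)\le\frac1t\left(\frac{C\eta\ln(2t)}{\gamma\delta}\right)^{C\kappa}\qquad\text{for all }t\ge1 .$$

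The proof is in Appendix A. The theorem holds in any dimension. It also covers multi-pass SGD with replacement, by taking the distribution to be empirical.

**A proof technique.** Wu et al. (2024) absorb the squared gradient by moving the comparator a distance $\Theta(\eta/\gamma)$ along $w_*$. This is too expensive to repeat after every loss spike. We instead shift the comparator's *margins* by a number $r\ge0$, which can be chosen anew at each step.

Let $G(w):=\mathbb E|\ell'(yx^\top w)|$. Whenever $L(w_t)\le1/\eta$, we obtain

$$\frac{\mathbb E_t\|w_{t+1}-u\|^2-\|w_t-u\|^2}{2\eta}\le e^rL(u)-L(w_t)+(\kappa-r)G(w_t).$$

During an excursion of the loss above a level $\theta$, let $u$ be the best iterate of the excursion so far. With $r=0$, the right side is at most $\kappa G(w_t)$. Once the loss exceeds $e^{4\kappa}\theta$, the choice $r=2\kappa$ makes it at most $-\kappa G(w_t)$.

A squared distance is nonnegative. So the expected sum of $G(w_t)$ over the times spent above a level must halve whenever the level grows by a factor $e^{4\kappa}$. After logarithmically many halvings, too little is left for the loss to climb further.

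## 3 Lower Bounds for the Last Iterate

The exponential dependence in Theorem 1 is necessary. Let $c_0:=10^{-6}$.

**Theorem 2 (An exponential lower bound).** *Let $\kappa=\eta/b$ exceed an absolute constant, and let $T\ge e^{7c_0\kappa}$. There is a distribution satisfying Assumption 1 with $\gamma=\kappa^{-2}$ such that, with probability at least $0.99$,*

$$\mathrm{err}(w_T)\ge\frac{e^{c_0\kappa}}{bT}.$$

At shorter horizons, single-sample SGD can fail altogether.

**Theorem 3 (Failure at logarithmic stepsizes).** *Let $b=1$, and let $T$ exceed an absolute constant. In each case below, there is a distribution on $O(\ln^4T)$ points, satisfying Assumption 1 with $\gamma=\eta^{-2}$, for which the conclusion holds with probability at least $0.99$.*

- *(a) If $\eta\ge10^5\lceil\ln T\rceil$, then $\mathrm{err}(w_T)\ge(\ln T)^{-42}$.*
- *(b) If $\eta\ge(\ln T)^{85}$, then $\mathrm{err}(w_T)\ge0.99$.*

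Theorem 3 is proved in Appendix B. Theorem 2 and the next corollary are proved in Appendix C.

**Corollary 4 (Sample complexity).** *Let $b=1$, let $\eta$ exceed an absolute constant, and set $\gamma=\eta^{-2}$ and $\varepsilon=\eta^{-42}$. Let $T_*$ be the least integer such that $\Pr(\mathrm{err}(w_T)\le\varepsilon)\ge1/2$ for all $T\ge T_*$ and all distributions with margin $\gamma$. Then*

$$e^{\Omega(\eta)}\le T_*\le e^{O(\eta\ln\eta)}.$$

By (1), the averaged error reaches the same $\varepsilon$ in $\mathrm{poly}(\eta)$ steps.

**The critical stepsize.** Suppose $b=1$ and $\gamma=1/\mathrm{polylog}(T)$. Theorem 1 gives error $T^{-1+o(1)}$ for $1\le\eta=o(\ln T/\ln\ln T)$. Theorem 3 gives error $T^{-o(1)}$ at $\eta=\Theta(\ln T)$. So the last iterate breaks down at the same order of stepsize that optimizes the known bounds for the average. The distributions themselves are easy: by Theorem 1, the stepsize $1$ attains error $\mathrm{polylog}(T)/T$ on them.

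**The critical batch size.** Suppose $\gamma=\eta^{-2}$. If $b=\Omega(\eta)$, then $T\cdot\mathrm{err}(w_T)$ is at most polynomial in $\eta$ and $\ln T$. If $b=o(\eta/\ln\eta)$, Theorem 2 rules out every such polynomial bound.

**How SGD keeps time.** A rare sample can easily cause a spike at a random time. The difficulty is to place the spike within $\mathrm{polylog}(T)$ steps of $T$ using only independent samples.

We use feedback. Each well-classified sample makes a tiny update, so the iterate records how often each point has appeared. At $O(\ln T)$ checkpoints, a chain of large updates adds up these counts, compares the total with a deadline, and amplifies the difference. If the deadline has not passed, a delay is inserted. Each checkpoint shrinks the timing uncertainty by a constant factor.

The points that perform this computation also accumulate tiny updates, which would swamp the count. We cancel these exactly, in advance, by choosing the Gram matrix through a fixed-point argument.

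## 4 Conclusion

For separable logistic regression, we have determined the worst-case dependence of the last SGD iterate on the stepsize, up to a logarithmic factor in the exponent. The dependence is exponential in $\eta/b$. It remains open to remove that logarithmic factor and to find the correct dependence when the margin is an absolute constant.

## Appendix A: Proof of Theorem 1

Replacing $x$ by $yx$, we take all labels to be $1$. Define

$$g(z):=-\ell'(z)=\frac1{1+e^z},\qquad L_t:=L(w_t),\qquad G_t:=G(w_t),\qquad \hat G_t:=\frac1b\sum_{i}g(x_{t,i}^\top w_t).$$

Let $\mathbb E_t$ denote expectation given the batches used to compute $w_t$, so $\mathbb E_t\hat G_t=G_t$. Since $0\le g\le\min\{1,\ell\}$, the function $\ln\ell$ is $1$-Lipschitz. Hence

$$G_t\le L_t,\qquad\|w_{t+1}-w_t\|\le\eta\hat G_t,\qquad L_{t+1}\le e^{\eta\hat G_t}L_t. \tag{2}$$

We begin with the comparator inequality.

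**Lemma 5 (A shifted comparator).** *Let $u$ and $r\ge0$ be determined by the batches used to compute $w_t$. Then*

$$\frac{\mathbb E_t\|w_{t+1}-u\|^2-\|w_t-u\|^2}{2\eta}\le e^rL(u)-L_t-rG_t+\frac\eta2\mathbb E_t\hat G_t^2 .$$

*Proof.* Put $z=x^\top w_t$ and $z'=x^\top u$. Expanding the square bounds the left side by $\mathbb E_x[g(z)(z-z')]+\frac\eta2\mathbb E_t\hat G_t^2$. By convexity,

$$g(z)(z-z')\le\ell(z'-r)-\ell(z)-rg(z).$$

Finally, $\ell(z'-r)\le e^r\ell(z')$. ∎

A fixed comparator gives a bound on sums, as in Wu et al. (2024).

**Lemma 6 (Total loss and gradient).** *For every $T\ge1$,*

$$\mathbb E\sum_{t<2T}\Big(L_t+\frac\eta2G_t\Big)\le\mu:=1+\frac{(\eta+\ln(2T))^2}{2\eta\gamma^2}.$$

*Proof.* Apply Lemma 5 with $r=\eta$ and $u=(\eta+\ln(2T))w_*/\gamma$. Use $e^\eta L(u)\le1/(2T)$ and $\hat G_t^2\le\hat G_t$, and sum over $t$. ∎

Fix $T\ge1$ and $\delta\in(0,1)$, and set

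$$\theta_j:=e^{4\kappa j}\frac{\mu}{\delta T},\qquad k:=\lceil\log_2(\mu/\delta)\rceil,\qquad\Theta:=\theta_{k+1}.$$

Call step $t$ *long* if $\eta\hat G_t>2\kappa$. Let $\sigma$ be the first $t<T$ with $L_t\le\theta_0$. Let $\rho$ be the first $t>\sigma$ such that $L_t>\Theta$, or step $t-1$ is long, or $t=2T$.

Call $t$ *active* if $\sigma\le t<\rho$. If $\sigma$ does not exist, no time is active. Whether $t$ is active is known once $w_t$ has been computed. Define

$$V(\theta):=\mathbb E\sum_{t\text{ active}}G_t\,\mathbf 1\{L_t>\theta\}.$$

The next lemma is the main step.

**Lemma 7 (Halving).** *If $\Theta\le1/\eta$, then $V(e^{4\kappa}\theta)\le V(\theta)/2$ for all $\theta\ge\theta_0$.*

*Proof.* At an active time, $G_t\le1/\eta$. Independence within the batch gives

$$\frac\eta2\mathbb E_t\hat G_t^2\le\frac\eta2\Big(G_t^2+\frac{G_t}{b}\Big)\le\kappa G_t .$$

Let $t$ be active with $L_t>\theta$. Let $s$ be the smallest index such that $L_s,\dots,L_t$ all exceed $\theta$. Then $\sigma<s<\rho$, so step $s-1$ is not long, and (2) gives $L_s\le e^{2\kappa}\theta$. Let $u_t$ be the latest minimizer of $L$ among $w_s,\dots,w_t$. Thus

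$$L(u_t)\le\min\{L_t,\ e^{2\kappa}\theta\}.$$

Put $\Psi_t:=\|w_t-u_t\|^2/(2\eta)$ at these times, and $\Psi_t:=0$ at all others.

If $u_t$ is undefined, then $\Psi_{t+1}=\Psi_t=0$. If $u_t$ is defined, then either $u_{t+1}=u_t$ or $\Psi_{t+1}=0$, so Lemma 5 bounds $\mathbb E_t\Psi_{t+1}-\Psi_t$. The choice $r=0$ gives the bound $\kappa G_t$. If $L_t>e^{4\kappa}\theta$, the choice $r=2\kappa$ gives the bound $-\kappa G_t$.

Since $\Psi_0=\Psi_{2T}=0$, summing yields

$$0\le\kappa\big(V(\theta)-V(e^{4\kappa}\theta)\big)-\kappa V(e^{4\kappa}\theta).\qquad∎$$

**Proof of Theorem 1.** First suppose $\Theta\le\delta/(\eta\mu)$, so that Lemma 7 applies. We bound the probabilities of three events.

*The time $\sigma$ does not exist.* Then $\sum_{t<T}L_t>\mu/\delta$. By Lemma 6, this has probability at most $\delta$.

*Some active step is long.* Let $Y_t:=b^{-2}\sum_{i\ne i'}g(x_{t,i}^\top w_t)g(x_{t,i'}^\top w_t)$. Then $\mathbb E_tY_t\le G_t^2$ and $Y_t\ge\hat G_t^2-\hat G_t/b$. A long step has $\hat G_t>\max\{2/b,2/\eta\}$, and hence $Y_t\ge2/\eta^2$. So the probability is at most

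$$\mathbb E\sum_{t\text{ active}}\frac{\eta^2G_t^2}{2}\le\eta\Theta\mu\le\delta .$$

*No active step is long, but $L_\rho>\Theta$.* The final run of times with loss above $\theta_k$ starts at a loss of at most $e^{2\kappa}\theta_k$ and ends above $e^{4\kappa}\theta_k$. By (2),

$$\sum_{t\text{ active}}\eta\hat G_t\mathbf 1\{L_t>\theta_k\}\ge2\kappa\ge2 .$$

The left side has expectation $\eta V(\theta_k)\le2^{-k}\cdot2\mu\le2\delta$, by Lemmas 6 and 7. So the probability is at most $\delta$.

Outside these events, $L_t\le\Theta$ for $T\le t<2T$.

Now suppose $\Theta>\delta/(\eta\mu)$. By Lemma 6, with probability at least $1-\delta$, every $t<2T$ satisfies $L_t\le\mu/\delta\le\eta\mu^2\Theta/\delta^2$.

Note that $e^{4\kappa(k+1)}\le(4\mu/\delta)^{6\kappa}$. So in both cases, with probability at least $1-3\delta$,

$$\max_{T\le t<2T}L_t\le\frac{\eta\mu^2}{\delta^2}\Theta\le\frac\eta T\Big(\frac{4\mu}\delta\Big)^{9\kappa}.$$

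We have $\mu=O(\eta\ln^2(2T)/\gamma^2)$. Apply this bound with $T=2^j$ and with $\delta/(6(j+1)^2)$ in place of $\delta$, and take a union bound over $j\ge0$. ∎

## Appendix B: Proof of Theorem 3

In this appendix, $b=1$, all labels are $1$, and $\lambda:=\lceil\ln T\rceil$. We assume $T$ is sufficiently large, and all implied constants are absolute. The sample at time $t$ is the one that produces $w_t$.

Let $A\succeq\lambda I$ be a symmetric $N\times N$ matrix with diagonal entries at most $\eta$. Choose points with $\eta\,x_i^\top x_{i'}=A_{ii'}$. Then $\|x_i\|\le1$, and some vector $u$ satisfies

$$x_i^\top u=1\ \text{ for all }i,\qquad\|u\|^2=\eta\,\mathbf 1^\top A^{-1}\mathbf 1\le N\eta/\lambda. \tag{3}$$

Write $w_t=\eta\sum_im_ix_i$, and call $m_i$ the *mass* of point $i$. The vector of margins is $z=Am$. SGD starts from $m=0$, and a sample of point $i$ adds $g(z_i)$ to $m_i$. It therefore suffices to design $A$ and the sampling probabilities.

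**Proposition 8 (A timed failure).** *In each case below, there are $N\le20\lambda^4$ points, sampling probabilities, and a matrix $A\succeq\lambda I$ with the stated properties.*

- *(a) Let $q\in[1/T,\lambda^{-41}]$. The diagonal of $A$ is at most $10^5\lambda$. With probability $1-O(1/\lambda)$, a fixed point of probability $q$ has negative margin at all times in $[T,\ T+1/(\lambda q)]$.*
- *(b) The diagonal of $A$ is at most $\lambda^{84}$. With probability $1-O(1/\lambda)$, a fixed point of probability $1-O(1/\lambda)$ has negative margin at time $T$.*

We build the matrix in B.1, define the intended schedule in B.2, and show in B.3 that SGD follows it.

### B.1 The Construction

**Parameters.** Let $\nu:=T^{-100}$. For integers $k$, let

$$D_k:=\frac T2\Big(\frac45\Big)^{k-1},\qquad t_k:=T-\frac32D_k,\qquad p_k:=\frac{2\lambda^3}{D_k},\qquad\theta_k:=\frac{\lambda^{31}}{D_k}.$$

Let $J$ be the largest integer with $D_{J+1}\ge\lambda^{40}$. Then $J\le5\lambda$ and $2D_J\le4\lambda^{40}$. Let $d$ be the least integer with $(5/4)^d\ge\lambda^7$. For $1\le k\le J+d+1$, define $\Lambda_k$ by $g(\Lambda_k)=\nu/D_k$. Then $99\lambda\le\Lambda_k\le101\lambda$.

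**Points.** Each point is a *gate* or an *anchor*, and has a *level*. There are three kinds of gates: relays, carriers and amplifiers. The first index of a gate is its level, and $1\le k\le J$ unless stated otherwise.

| Gate | Range | Parents | Entry of $A$ with each parent |
|---|---|---|---|
| relay $s_{1,0}$ | | none | |
| relay $s_{k,0}$ | $2\le k\le J+1$ | $s_{k-1,\lambda^3}$ and $f_{k-1,\lambda^2}$ | $-4\Lambda_k$ |
| relay $s_{k,l}$ | $1\le l\le\lambda^3$ | $s_{k,l-1}$ | $-4\Lambda_k$ |
| carrier $c_{k,j}$ | $k\le j\le J$ | $s_{k,j}$ | $-\Lambda_k$ |
| amplifier $f_{k,l}$ | $1\le l\le\lambda^2$ | $f_{k,l-1}$, where $f_{k,0}:=c_{k,k}$ | $-2\Lambda_k$ |

Every gate other than $s_{1,0}$ has its own anchor, of the same level. There is one further anchor $h$, of level $J+d+1$, with no gate. Each level has at most $2\lambda^3$ gates, and $N\le20\lambda^4$.

Informally, anchors keep gates well classified until their turn comes. Relays produce delays. Carriers transport the step count, and amplifiers turn a small signal into a decision.

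**Probabilities.** A gate of level $k\le J$ has probability $p_k$. The gate $s_{J+1,0}$ has probability $q$ in part (a) and $p_{J+1}$ in part (b). Note that $q\le p_{J+1}$. An anchor of level $k\le J+1$ has probability $\lambda^8p_k$. Each level $k\le J+1$ therefore has total probability $O(\lambda^{14}/D_k)$. The point $h$ receives the remaining probability, which is $1-O(\lambda^{-26})$.

**Entries.** Besides the entries in the table, the symmetric matrix $A$ has the following entries. All others are zero.

- The diagonal entry is $10^5\lambda$ for a gate and $2\Lambda_k$ for an anchor of level $k$.
- A gate $a$ of level $k$ and its anchor have entry $2\Lambda_k+\beta_a$. For relays, $\beta_a:=0$.
- There is a *forward entry* between any two carriers of consecutive levels.
- For each $j\le J$ and each point $i$ of level $k>d$, there is a *reading entry* between $i$ and its *reader* $r(j,i):=c_{\min\{k-d,j\},\,j}$.

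Two points joined by one of these entries are *neighbors*. Reading entries join levels at least $d\ge2$ apart, so no entry is specified twice. It remains to choose the numbers $\beta_a$ and the forward and reading entries.

**Pipelines.** Let $n_j\le10\lambda$ be the least $l$ with $(\Lambda_j/2)^l\ge T^{10}$. The $j$-th *pipeline* is

$$P_j:=\{c_{1,j},\dots,c_{j,j},f_{j,1},\dots,f_{j,n_j}\}.$$

The pipelines are disjoint. Give $c_{k,j}$ the weight $D_k$ and $f_{j,l}$ the weight $D_j(2/\Lambda_j)^l$. Write $v^j_a$ for the weight of $a\in P_j$, and set $v^j_a:=0$ for $a\notin P_j$.

We impose three conditions. The first centers the margin of each carrier or amplifier $a$. Let $B(a)$ consist of all anchors other than its own, together with all carriers of lower level. Let $o_a:=\nu\theta_jt_j/D_j$ if $a=c_{j,j}$ for some $j$, and $o_a:=0$ otherwise. We require

$$\beta_a=2o_a-\sum_{i\in B(a)}A_{ai}. \tag{4}$$

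The second passes a signal along each pipeline without interference from the others. For each $j$ and each carrier $e$ of level $k<j$, we require

$$\sum_{a\in P_j\text{ of level}>k}A_{ea}v^j_a=-4v^j_e. \tag{5}$$

The third gives all points equal weight in the count. Let $\nu_i:=g\big(\tfrac12\sum_{\text{anchors }i'}A_{ii'}\big)$. For each $j$ and each point $i$ of level greater than $d$, we require

$$\sum_{a\in P_j}A_{ia}v^j_a=-\theta_j\nu/\nu_i. \tag{6}$$

The next lemma shows that these conditions are compatible.

**Lemma 9 (Existence of the matrix).** *Conditions (4)–(6) have a solution with the following properties.*

1. *Reading entries have magnitude at most $\lambda^{-5}$. The entry between $c_{k,j'}$ and $c_{k+1,j}$ is within $\lambda^{-5}$ of $-5\cdot\mathbf 1\{j=j'\}$. Also $|\beta_a|\le6$.*
2. *If $i$ has level $k$, then $\sum_{a\in P_j}|A_{ia}|v^j_a=O(\lambda D_k)$.*
3. *Entries between $c_{j,j}$ and points of level at least $j+2$ have magnitude at most $\theta_j$.*
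4. *$A\succeq\lambda I$.*

*Proof.* Start from any vector $R$ of reading entries in $[-\lambda^{-5},\lambda^{-5}]$.

Equation (5) contains one forward entry, the one between $e$ and $c_{k+1,j}$, with coefficient $D_{k+1}$. Its other terms involve reading entries and total $O(\lambda^{-4}D_{k+d})$. Solve (5) for this forward entry, and then define $\beta_a$ by (4). Property 1 holds. Moreover, every row of $A$ has absolute sum $O(\lambda)$, and $\nu_i\ge\nu/(30D_k)$ for $i$ of level $k$.

Now define a new vector of reading entries by

$$R'_{j,i}:=-\frac1{v^j_{r(j,i)}}\Big(\frac{\theta_j\nu}{\nu_i}+\sum_{a\in P_j\setminus\{r(j,i)\}}A_{ia}v^j_a\Big).$$

If $i$ has level $k$, every $a$ contributing to the sum has level at least $k-1$. So the expression in parentheses is $O(\lambda D_k)$. Since $v^j_{r(j,i)}\ge D_{k-d}\ge\lambda^7D_k$, we get $|R'_{j,i}|=O(\lambda^{-6})$.

Thus $R\mapsto R'$ is a continuous map of a cube into itself. Brouwer's theorem gives a fixed point, which satisfies (6). The same estimates give property 2. If $k\ge j+2$, the sum vanishes and $|R_{j,i}|\le30\theta_j\lambda^{-7}$, which gives property 3.

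For property 4, consider $\xi^\top A\xi$. For a gate $a$ with anchor $i$, use $2|\xi_a\xi_i|\le4\xi_a^2+\xi_i^2/4$. For all other pairs, use $2|\xi_i\xi_{i'}|\le\xi_i^2+\xi_{i'}^2$. The off-diagonal entries of each row have absolute sum at most $2000\lambda$. The remaining coefficient of $\xi_i^2$ is therefore at least $140\lambda$ for an anchor and $9\cdot10^4\lambda$ for a gate. ∎

### B.2 The Schedule

We define a scheduled time $\tau(a)$ for each gate. These times depend only on the infinite sample sequence.

Write $\sigma_k:=\tau(s_{k,0})$, and let $\sigma_1$ be the time of the first sample of $s_{1,0}$. For any other gate $a$ of level $k$, let $\tau(a)$ be the time of its first sample after the scheduled time of its parent. Put $\rho_k:=\tau(c_{k,k})$ and

$$\alpha_k:=\begin{cases}\tau(f_{k,\lambda^2})&\text{if }\rho_k>t_k,\\ \max\{\tau(f_{k,\lambda^2}),\ \tau(s_{k,\lambda^3})\}&\text{otherwise.}\end{cases}$$

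Let $\sigma_{k+1}$ be the time of the first sample of $s_{k+1,0}$ after $\alpha_k$. All of these are stopping times.

The next lemma contains all the probabilistic estimates for the schedule.

**Lemma 10 (The good event).** *With probability $1-O(1/\lambda)$, the following hold.*

- *(E1) Each anchor is sampled before any gate of the same or a lower level is sampled.*
- *(E2) There are at most $\lambda^{23}$ times $t\le T$ at which the sampled point has a level $k\le J+1$ with $t\ge T-2D_{k-d}$.*
- *(E3) For each $k\le J$, all carriers of level $k$ are scheduled before $f_{k,\lambda^2}$, which is scheduled before $s_{k,\lambda^3}$. Also $|\rho_k-t_k|\ge D_k/\lambda^6$.*
- *(E4) For each $k\le J$, we have $D_k\le T-\sigma_k\le2D_k$ and $T-2D_k\le\alpha_k\le T$. In part (b), also $\sigma_{J+1}\le T$.*

*Proof.* The gates of levels at most $k$ have total probability at most $10\lambda^3p_k$. So each anchor violates (E1) with probability $O(\lambda^{-5})$, and there are $O(\lambda^4)$ anchors. The count in (E2) has expectation $O(J\lambda^7\lambda^{14})=O(\lambda^{22})$, so Markov's inequality applies.

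Along a path of gates in level $k$, the waiting times are independent and geometric with parameter $p_k$. By Chebyshev's inequality, the following hold except with probability $O(\lambda^{-2})$, where $a$ ranges over the carriers of level $k$:

$$\tau(a)-\sigma_k\le\frac{\lambda^2}{2p_k}<\tau(f_{k,\lambda^2})-\sigma_k\le\frac{D_k}\lambda,\qquad\Big|\tau(s_{k,\lambda^3})-\sigma_k-\frac{D_k}2\Big|\le\frac{D_k}{100}.$$

Each value of $\rho_k$ has probability at most $p_k$. So $|\rho_k-t_k|<D_k/\lambda^6$ has probability $O(\lambda^{-3})$.

By Markov's inequality, $\sigma_1\le T/2$ except with probability $O(\lambda^{-3})$. The same holds for the bound $\sigma_{k+1}-\alpha_k\le D_k/100$ whenever $s_{k+1,0}$ has probability $p_{k+1}$. A union bound over $k$ gives all these events, including (E3).

We deduce (E4) by induction, starting from $D_1\le T-\sigma_1\le2D_1$.

- If $\rho_k>t_k$, then $t_k<\alpha_k\le\sigma_k+D_k/\lambda$.
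- Otherwise, $T-\sigma_k\in[1.5D_k,2D_k]$ and $\alpha_k-\sigma_k\in[0.49D_k,0.51D_k]$.

In both cases, $T-\alpha_k\in[0.99D_k,1.51D_k]$. For $k<J$, and for $k=J$ in part (b), it follows that $T-\sigma_{k+1}\in[0.98D_k,1.51D_k]\subset[D_{k+1},2D_{k+1}]$. ∎

### B.3 The Dynamics

From now on we assume (E1)–(E4) and consider times up to $2T$. The argument is deterministic.

Call a sample of a level-$k$ point a *tick* if that point has margin at least $\Lambda_k-30$ when it is sampled. A tick adds $O(\nu/D_k)$ to the mass. All ticks of one point together add $O(T\nu)$.

The next lemma identifies which samples are ticks.

**Lemma 11 (Ticks).** *All masses stay at most $2$, and the following hold.*

1. *An anchor gains exactly $1/2$ at its first sample, and only ticks afterwards.*
2. *A gate of mass at least $1/10$ only ticks.*
3. *A gate other than $s_{1,0}$ only ticks while its parents and children have mass at most $1/T$.*
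4. *If a relay of level $k$ has only ticked and has a parent of mass at least $1/2$, then its margin is at most $-\Lambda_k+1$.*

*Proof.* We use induction over time, assuming that all masses are currently at most $2$.

By (E1), the neighbors of an anchor have mass zero at its first sample, so it gains $g(0)=1/2$. Afterwards its margin is at least $\Lambda_k-o(1)$, because the entry with its gate is positive.

A gate of mass at least $1/10$ has margin at least $10^4\lambda-4000\lambda$. This proves claims 1 and 2, which keep every mass below $1.1+O(T\nu)$.

When a gate is sampled, its anchor has already been sampled, by (E1). The anchor contributes at least $\Lambda_k-3$ to its margin. Forward and reading entries contribute at least $-20-o(1)$. This proves claim 3.

In claim 4, the anchor contributes at most $\Lambda_k+o(1)$ and the parent contributes at most $-2\Lambda_k$. All other terms total at most $o(1)$. ∎

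Let $\zeta_a$ be the margin of gate $a$ just before time $\tau(a)$. The main lemma shows that the large updates occur as scheduled.

**Lemma 12 (SGD follows the schedule).** *For each $k\le J$:*

1. *Each gate $a$ of level at least $k$ only ticks before time $\min\{\tau(a),\sigma_{k+1}\}$.*
2. *Each carrier $a$ of level $k$ has $|\zeta_a|\le2^kT^2\nu$. Its parent gains $1-O(\nu/D_k)$ at the parent's scheduled time.*
3. *After time $\alpha_k$, some parent of $s_{k+1,0}$ has mass at least $0.7$.*

*Proof.* We use induction on $k$.

Before $\sigma_k$, all gates of level at least $k$ have only ticked. At $\sigma_k$, the gate $s_{k,0}$ gains at least $1/2$. For $k=1$, this follows from Lemma 11(3) and the fact that $s_{1,0}$ has nonpositive margin at its first sample. For $k>1$, it follows from the induction hypothesis and Lemma 11(4).

Let $\omega$ be the first time at which $s_{k+1,0}$ is sampled while one of its parents has mass above $1/T$. We will show that $\omega=\sigma_{k+1}$.

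**Step 1: relays.** Apply Lemma 11(3) inductively over time. Before $\omega$, gates of level above $k$ only tick. A gate $a$ of level $k$ only ticks before $\min\{\tau(a),\omega\}$. Indeed, a sample of $a$ before $\tau(a)$ precedes the scheduled time of its parent, so its parent and children have only ticked.

By (E3), it follows that $\omega>\tau(f_{k,\lambda^2})$. By Lemma 11(4), every relay $s_{k,l}$ with $l\ge1$ that is scheduled before $\omega$ gains $1-O(\nu/D_k)$ at its scheduled time. This includes the parents of all carriers.

**Step 2: carriers and amplifiers.** Let $a$ be a carrier or amplifier of level at most $k$. Assign *nominal masses* to $a$ and its neighbors as follows:

- $1/2$ to anchors and to carriers of lower level;
- $1$ to the parent if $a$ is a carrier, and $1/2$ to the parent if $a$ is an amplifier;
- $0$ to the rest, namely $a$ itself, its child, and gates of higher level.

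By (4), these masses give $a$ the margin $o_a$. Hence

$$\zeta_a=o_a+\sum_iA_{ai}\big(\text{mass of $i$ just before }\tau(a)-\text{nominal mass of }i\big). \tag{7}$$

Before $\tau(a)$, all neighboring anchors have been sampled, by (E1). All carriers of lower level have passed their scheduled times, by (E3). If $a$ is an amplifier with parent $e$, assume $\zeta_e\le1$, so that $e$ only ticks after $\tau(e)$. The differences in (7) then consist of three kinds of terms:

- (i) ticks before $\tau(a)$;
- (ii) $g(\zeta_i)-1/2$, when $i$ is a carrier or amplifier scheduled before $a$;
- (iii) $O(\nu/D_{k'})$, when $i$ is the parent relay of $a$ and $k'$ is its level.

Note that $|g(\zeta)-1/2|\le|\zeta|/4$. For a carrier of level $k$, Lemma 9(1) gives

$$|\zeta_a|\le O(\lambda T\nu)+\frac{5+o(1)}4\,2^{k-1}T^2\nu\le2^kT^2\nu\le T^6\nu .$$

This proves claim 2.

For the amplifiers, write $\zeta_l:=\zeta_{f_{k,l}}$. Since $1-2g(\zeta)=\tanh(\zeta/2)$, equation (7) gives

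$$\zeta_l=\Lambda_k\tanh(\zeta_{l-1}/2)+O(T^6\nu)\qquad\text{whenever }\zeta_{l-1}\le1. \tag{8}$$

In particular, $|\zeta_l|\le T^{17}\nu$ for all $l\le n_k$.

**Step 3: the output is a weighted sum of ticks.** Write $v=v^k$, and let $a_*:=f_{k,n_k}$ be the last gate of $P_k$. Multiply (7) by $v_a$ and sum over $a\in P_k$.

For each $i$ that occurs in a term of type (ii), the total coefficient of $g(\zeta_i)-1/2$ is $-4v_i$. For carriers of level below $k$, this is (5). For $i=f_{k,l}$ with $0\le l<n_k$, it follows from the entry $-2\Lambda_k$ and the definition of the weights. No other $i$ occurs.

Since $g(\zeta)-1/2=-\zeta/4+O(|\zeta|^3)$, these terms cancel every $v_a\zeta_a$ on the left except $v_{a_*}\zeta_{a_*}$. The error is $O(\lambda T(T^{17}\nu)^3)=o(\nu)$. Terms of type (iii) total $O(\lambda^2\nu)$. Therefore

$$v_{a_*}\zeta_{a_*}=\nu\theta_kt_k+\sum_{\text{ticks }t<\tau(a_*)}\Delta_tW_t+O(\lambda^2\nu),\qquad W_t:=\sum_{a\in P_k:\ \tau(a)>t}A_{i_ta}v_a. \tag{9}$$

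Here $i_t$ is the point sampled at time $t$, and $\Delta_t$ is the mass it gains.

**Step 4: the ticks measure time.** Consider $t<\tau(a_*)$, and let $k'$ be the level of $i_t$. Call $t$ *early* if $k'>d$ and $t<\sigma_{k'-d}$, and *late* otherwise. Samples of $h$ are early.

By (E2) and (E4), there are at most $\lambda^{23}$ late times. By Lemma 9(2), each late tick contributes $O(\lambda\nu)$ to (9). Together they contribute $O(\lambda^{24}\nu)$.

Every early sample is a tick, except the first sample of each anchor. Let $t$ be an early tick. Apart from the reader $r(k,i_t)$, every gate of $P_k$ that can contribute to $W_t$ has level at least $k'-1$. There are two cases.

- If $t<\rho_k$, then the reader and all these gates are scheduled after $t$. So (6) gives $W_t=-\theta_k\nu/\nu_{i_t}$.
- If $t>\rho_k$, then $k'-d>k$. The only neighbor of $i_t$ in $P_k$ is $c_{k,k}$, whose time has passed. So $W_t=0$.

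Next we estimate $\Delta_t$ at an early tick. All gates of level at least $k'-d$ have only ticked. The only neighbors of $i_t$ below that level are carriers $c_{j,j}$. Lemma 9(3) and the bound $|(\ln g)'|\le1$ give

$$\frac{\Delta_t}{\nu_{i_t}}=1+O\Big(T^2\nu+\sum_{j:\ \rho_j<t}\theta_j\Big).$$

By (E4), these error terms sum over $t\le T$ to $O(1+\sum_j\theta_jD_j)=O(\lambda^{32})$. The number of early ticks before $\rho_k$ is $\rho_k-O(\lambda^{23})$.

Substituting into (9), and using $\theta_k=\lambda^{31}/D_k$ and $D_k\ge\lambda^{40}$, we obtain

$$v_{a_*}\zeta_{a_*}=\nu\theta_k\big(t_k-\rho_k+O(\lambda^{32})\big)+O(\lambda^{24}\nu)=\nu\theta_k\big(t_k-\rho_k+O(D_k/\lambda^7)\big).$$

By (E3), $\zeta_{a_*}$ has the sign of $t_k-\rho_k$, and $|v_{a_*}\zeta_{a_*}|\ge\nu$. Since $v_{a_*}\le T^{-9}$, we have $|\zeta_{a_*}|\ge T^9\nu$.

**Step 5: the decision.** From $l=n_k$ onwards, (8) preserves the sign of $\zeta_l$ and at least doubles its magnitude while $|\zeta_l|<1$. So the first index $l_*$ with $|\zeta_{l_*}|\ge1$ satisfies $l_*=O(\lambda)<\lambda^2$.

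Suppose $\rho_k>t_k$. Then $\zeta_{l_*}\le-1$, and (8) gives $\zeta_l\le-1$ for all later $l$. The last amplifier gains at least $g(-1)>0.7$ at time $\tau(f_{k,\lambda^2})=\alpha_k$. Before then, both parents of $s_{k+1,0}$ have only ticked. Hence $\omega=\sigma_{k+1}$.

Suppose $\rho_k\le t_k$. Then $\zeta_{l_*}\ge1$. We claim that until $\omega$, the gate $f_{k,l_*}$ has mass at most $0.4$ and all later amplifiers have mass at most $1/T$. This follows by induction over time.

- While the claim holds, every sample of $f_{k,l_*}$ has margin at least $1-o(1)$, because its parent and readers only tick after $\tau(f_{k,l_*})$. Each sample adds at most $0.28$. Once the mass reaches $0.1$, the gate only ticks.
- While the claim holds, every sample of a later amplifier has margin at least $0.2\Lambda_k-O(1)\ge19\lambda$. Its mass therefore stays below $2T\cdot T^{-19}$.

So the first parent of $s_{k+1,0}$ whose mass exceeds $1/T$ is $s_{k,\lambda^3}$. It gains $1-o(1)$ at time $\tau(s_{k,\lambda^3})=\alpha_k$. Again $\omega=\sigma_{k+1}$.

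This proves claim 3, and Step 1 now gives claim 1. ∎

It remains to examine the final gate, $s:=s_{J+1,0}$.

**Proof of Proposition 8.** *(a)* By (E4), $\alpha_J\in[T-4\lambda^{40},T]$. By Lemmas 12 and 11(4), $s$ has negative margin from $\alpha_J$ until its next sample. The probability that $s$ is sampled in $[T-4\lambda^{40},\ T+1/(\lambda q)]$ is $O(1/\lambda)$. This interval ends before $2T$, so the claim follows.

*(b)* Let $\hat s$ be the anchor of $s$. We modify three entries of $A$, keeping it symmetric:

$$A_{ss}:=\lambda^{84},\qquad A_{sh}:=-\lambda^{42},\qquad A_{s\hat s}:=2\Lambda_{J+1}+\lambda^{42}.$$

For $i\in\{h,\hat s\}$, we have $2\lambda^{42}|\xi_s\xi_i|\le\lambda^{83}\xi_s^2+\lambda\xi_i^2$. So the proof of Lemma 9(4) still gives $A\succeq\lambda I$. No entry involving a carrier or amplifier changes, and no $\nu_i$ changes. Hence (4)–(6) still hold.

By (E1), $h$ and $\hat s$ each gain exactly $1/2$ before $s$ is first sampled. As long as these three points otherwise only tick, the modification changes their margins at sampling times by $O(\lambda^{84}T\nu)\le T^2\nu$. Every estimate of these margins above allows an error of this size. Thus the arguments of Lemmas 11 and 12 apply up to time $\sigma_{J+1}$. At that time, which lies in $[T-4\lambda^{40},T]$, the gate $s$ gains at least $1/2$.

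The margin of $h$ is then at most $102\lambda-\lambda^{42}/2$. Each remaining step raises it by at most the largest entry of its row, which is at most $202\lambda$. At time $T$ it is therefore at most

$$102\lambda-\lambda^{42}/2+808\lambda^{41}<0.\qquad∎$$

**Proof of Theorem 3.** For part (a), apply Proposition 8(a) with $q=\lambda^{-41}\ge(\ln T)^{-42}$. For part (b), apply Proposition 8(b), noting that $\lambda^{84}\le(\ln T)^{85}$.

In both cases the diagonal of $A$ is at most $\eta$. By (3), $\|u\|^2\le20\lambda^3\eta\le\eta^4$, so the margin is at least $\eta^{-2}$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 4

We spread the construction over a longer horizon by mixing in an irrelevant point.

**Proof of Theorem 2.** Let

$$T':=\lceil e^{3c_0\kappa}\rceil,\qquad\lambda':=\lceil\ln T'\rceil,\qquad q:=(T')^{-2/3},\qquad H:=\frac1{\lambda'q}.$$

For large $\kappa$, we have $10^5\lambda'\le\kappa$ and $q\le(\lambda')^{-41}$. Let $\mathcal D'$ be the distribution from Proposition 8(a) for horizon $T'$, realized with stepsize $\kappa$.

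With probability $\pi:=(T'+H/2)/(bT)$, draw a sample from $\mathcal D'$. Otherwise, return a fixed unit vector orthogonal to the support of $\mathcal D'$, with label $1$. By (3), some vector of squared norm at most $20(\lambda')^3\kappa+1\le\kappa^4$ has inner product $1$ with every point. So the margin is at least $\kappa^{-2}$.

Among the $bT$ samples, the number drawn from $\mathcal D'$ is binomial with mean $T'+H/2$. It lies in $[T',T'+H]$ except with probability $O(T'/H^2)$. Two of these samples share a batch with probability at most $T(b\pi)^2\le4(T')^2/T$. Both bounds tend to zero as $\kappa\to\infty$.

Outside these events, the component of the iterate in the span of $\mathcal D'$ follows single-sample SGD with stepsize $\eta/b=\kappa$, for between $T'$ and $T'+H$ steps. By Proposition 8(a) and a union bound, with probability at least $0.99$,

$$\mathrm{err}(w_T)\ge\pi q\ge\frac{(T')^{1/3}}{bT}\ge\frac{e^{c_0\kappa}}{bT}.\qquad∎$$

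**Proof of Corollary 4.** At $T=\lceil e^{c_0\eta}\rceil$, Theorem 3(a) applies and gives error at least $(\ln T)^{-42}>\varepsilon$ with probability at least $0.99$. Hence $T_*>e^{c_0\eta}$.

For the upper bound, Theorem 1 with $\delta=1/2$ gives

$$\mathrm{err}(w_T)\le\frac2T\big(2C\eta^3\ln(2T)\big)^{C\eta}.$$

The right side decreases in $T$ once $\ln(2T)\ge C\eta$. For a sufficiently large absolute constant $C'$, it is at most $\varepsilon$ for all $T\ge e^{C'\eta\ln\eta}$. ∎
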